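\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ec}{\operatorname{ec}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\lin}[1]{\mathcal{L}(#1)}
\newcommand{\Dec}{\textsc{Decompose}}
\newcommand{\Sea}{\textsc{Search}}

\begin{document}
\title{Matrices of optimal tree-depth\\ from a greedy choice of rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chan, Cooper, Kouteck\'y, Kr\'al' and Pek\'arkov\'a proved that the least dual tree-depth to which a matrix can be brought by row operations is the branch-depth of its column matroid. We give a half-page proof of this theorem, which uses one dimension count and a greedy choice of rows. We also give a short proof of their algorithmic results: an optimal row-equivalent matrix is found by a branching algorithm that works in the same way over finite fields and over the rationals, and whose only parameter is the depth.
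\end{abstract}

\section{Introduction}
\label{sec:intro}

Integer programs can be solved efficiently when the constraint matrix has small entries and small dual tree-depth~\cite{KLO,EHKKLO}. Row operations do not change the solutions of a program, but they can change its dual tree-depth drastically. One would therefore like to know the best depth that they can achieve. Chan, Cooper, Kouteck\'y, Kr\'al' and Pek\'arkov\'a~\cite{CCKKP} showed that it is the \emph{branch-depth} of the column matroid, a parameter introduced by Kardo\v s, Kr\'al', Liebenau and Mach~\cite{KKLM}. We keep this name. Later papers say \emph{contraction$^*$-depth}, to distinguish it from the parameter of~\cite{DKO}.

The proof in~\cite{CCKKP} works in the column space. It starts with a decomposition tree and reattaches its branches until certain rank inequalities become tight. It then shows that the spans of the topmost branches meet pairwise in a single subspace, passes to the quotient by this subspace, and applies induction. The later papers~\cite{BKKPS,BKL,GPP} quote the theorem from~\cite{CCKKP}, and we know of no other proof.

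We work in the row space, where these steps are not needed. To each vertex $v$ of the tree we attach the space of row vectors supported on the columns below $v$. Its dimension is at least the size of the subtree at $v$, so new rows can be picked greedily from the leaves upwards. Rows picked in disjoint subtrees have disjoint supports, and this makes all the rows independent.

The dimension estimate appears in matroid language in the work of Bria\'nski, Kr\'al' and Lamaison on extensions of abstract matroids~\cite[Lemma 6]{BKL}, and their Lemma~7 contains a related independence argument. The greedy choice can be seen as an elementary case of Rado's theorem on independent transversals~\cite{Rado}. Our contribution is the observation that, read in the row space, this one estimate proves the whole theorem.

\subsection{Statement of results}

The main theorem is the following; the definitions are in Section~\ref{sec:notation}.

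\begin{theorem}[{\cite[Theorem 1]{CCKKP}}]
\label{thm:equal}
For every non-zero matrix $A$ over an arbitrary field,
\[\bd(A)=\min\{\td_D(A') : A'\text{ is row-equivalent to }A\}.\]
\end{theorem}

As in~\cite[Theorem 1]{BKKPS}, we leave out the zero matrix, for which the definitions give $0$ on the left and $1$ on the right.

The proof yields a polynomial-time conversion of a decomposition into a matrix. Combining it with a branching algorithm, we obtain the next theorem.

\begin{theorem}
\label{thm:alg}
There is an algorithm that, given an integer $d\ge 0$ and a non-zero matrix $A$ over $\QQ$ or over a finite field, runs in time $2^{2^{O(d^2)}}$ times a polynomial in the size of the input, and either
\begin{itemize}
\item reports correctly that $\bd(A)>d$, or
\item returns a depth-decomposition of $A$ of depth $\bd(A)\le d$ and an invertible matrix $B$ with $\td_D(BA)=\bd(A)$.
\end{itemize}
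If $A$ is an integer matrix, then $\ec(BA)=O(2^d(d+\ec(A)))$.
\end{theorem}

This implies Theorems~3 and~31 of~\cite{CCKKP}, where the entry complexity or the order of the field is a second parameter, and where the bound on $\ec(BA)$ is $O(d^24^d\ec(A))$. Those theorems are proved by dynamic programming over finite fields and a reduction from the rationals to a finite field. For rational matrices, our dependence on $d$ is smaller than the triple exponential one in~\cite{CCKKP}. Over a fixed field with $q$ elements, their dependence $q^{2^{O(d)}}$ is better than ours.

Our algorithm either finds a decomposition or assembles a small obstruction from obstructions of lower depth. This scheme is modelled on the bound of Dvo\v r\'ak, Giannopoulou and Thilikos~\cite{DGT} on obstructions for tree-depth of graphs. Obstructions for branch-depth were bounded by Gajarsk\'y, Pek\'arkov\'a and Pilipczuk~\cite{GPP} using logic, with a bound depending on the field.

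Finally, consider integer programs
\begin{equation}
\label{IP}
\min\{\varphi(\mathbf x) : A\mathbf x=\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u,\ \mathbf x\in\ZZ^n\}
\end{equation}
with integer data and a separable convex objective $\varphi$.

\begin{corollary}[{\cite[Corollary 4]{CCKKP}}]
\label{cor:ip}
The problem \eqref{IP} is fixed parameter tractable with parameters $\bd(A)$ and $\ec(A)$.
\end{corollary}

\subsection{Structure of the paper}

Section~\ref{sec:notation} contains the definitions. Theorem~\ref{thm:equal} is proved in Section~\ref{sec:bdtd}, using elementary linear algebra only. The remaining sections concern algorithms and are not needed for Theorem~\ref{thm:equal}. Section~\ref{sec:struct} collects facts on circuits and quotients, Section~\ref{sec:alg} presents the branching algorithm, and Section~\ref{sec:ip} completes the proofs of Theorem~\ref{thm:alg} and Corollary~\ref{cor:ip}.

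\section{Notation}
\label{sec:notation}

In a rooted forest, each vertex counts as its own ancestor and descendant. Two vertices are \emph{comparable} if one is an ancestor of the other. The \emph{height} of a rooted forest is the largest number of vertices on a root-to-leaf path, and the \emph{depth} of a rooted tree is the largest number of edges on such a path.

Throughout, $A$ is a matrix whose columns are indexed by a finite set $X$. For $Y\subseteq X$, we write $A[Y]$ for the submatrix formed by the columns in $Y$, $\lin{Y}$ for the span of these columns, and $r(Y)$ or $r_A(Y)$ for its dimension. Matrices with the same row space have the same rank function. Two matrices of the same size are \emph{row-equivalent} exactly when they have the same row space. The \emph{entry complexity} $\ec(A)$ of a rational matrix is the largest bit length of an entry, written as a reduced fraction.

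An \emph{elimination forest} of $A$ is a rooted forest whose vertices are the rows of $A$, such that any two rows with non-zero entries in a common column are comparable. The \emph{dual tree-depth} $\td_D(A)$ is the least height of an elimination forest of $A$.

A \emph{depth-decomposition} of $A$ is a pair $(T,f)$, where $T$ is a rooted tree with exactly $r(X)$ edges and $f$ maps $X$ to the leaves of $T$, such that for every $Y\subseteq X$,
\[r(Y)\le\text{the number of edges on the paths from the root to the leaves in }f(Y).\]
In both conditions we may count non-root vertices in place of edges. The \emph{branch-depth} $\bd(A)$ is the least depth of such a tree $T$. It depends only on the rank function, that is, on the column matroid of $A$.

\section{Optimal tree-depth of a matrix}
\label{sec:bdtd}

We begin with the easy inequality, for which we follow~\cite[Proposition 14]{CCKKP}.

\begin{proposition}
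\label{prop:easy}
Every matrix $A$ satisfies $\bd(A)\le\td_D(A)$.
\end{proposition}

\begin{proof}
Deleting a row spanned by the other rows preserves the rank function and does not increase $\td_D$, so we may assume that $A$ has $r(X)$ rows. Take an elimination forest of height $\td_D(A)$ and join its roots to a new root. The resulting tree $T$ has $r(X)$ edges and depth $\td_D(A)$. The rows in which a column $x$ is non-zero lie on one root-to-leaf path; let $f(x)$ be the leaf of such a path. The columns in $Y\subseteq X$ vanish outside the rows on the paths to $f(Y)$, so $r(Y)$ is at most the number of these rows. Hence $(T,f)$ is a depth-decomposition.
\end{proof}

The opposite inequality comes from the following theorem.

\begin{theorem}
\label{thm:rows}
Let $(T,f)$ be a depth-decomposition of a matrix $A$, and let $F$ be the forest obtained from $T$ by deleting the root. The row space of $A$ has a basis $(\mathbf a_v)_{v\in V(F)}$ such that $F$ is an elimination forest of the matrix with rows $\mathbf a_v$.
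\end{theorem}

\begin{proof}
Let $R$ be the row space of $A$, so that $\dim R=r(X)=|V(F)|$. For a vertex $v$ of $F$, let $D_v$ be the set of its descendants, and put
\[X_v=\{x\in X: f(x)\in D_v\},\qquad R_v=\{\mathbf a\in R:\mathbf a\text{ vanishes outside }X_v\}.\]
Note that $X_u\subseteq X_v$ if $u\in D_v$, and that $X_u\cap X_v=\emptyset$ if $u$ and $v$ are incomparable.

Restriction to the coordinates in $X\setminus X_v$ maps $R$ onto the row space of $A[X\setminus X_v]$, and its kernel is $R_v$. The paths from the root to $f(X\setminus X_v)$ avoid $D_v$, so $r(X\setminus X_v)\le r(X)-|D_v|$. Therefore
\begin{equation}
\label{eq:dim}
\dim R_v=r(X)-r(X\setminus X_v)\ge|D_v|.
\end{equation}
Going from the leaves upwards, we can thus choose a vector $\mathbf a_v\in R_v$ outside the span of the $|D_v|-1$ vectors chosen for the proper descendants of $v$. Rows $\mathbf a_u$ and $\mathbf a_v$ with $u$ and $v$ incomparable have disjoint supports, so $F$ is an elimination forest of the resulting matrix.

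It remains to show that the $\dim R$ chosen vectors are independent. Suppose that $\sum_u\lambda_u\mathbf a_u=\mathbf 0$ is a non-trivial relation, and take $v$ with $\lambda_v\ne0$ as close to the root as possible. Every $u\notin D_v$ with $\lambda_u\neq 0$ is incomparable with $v$, so $\mathbf a_u$ vanishes on $X_v$. Hence $\sum_{u\in D_v}\lambda_u\mathbf a_u$ vanishes on $X_v$. It also vanishes outside $X_v$, because each of its terms does. So this sum is zero, contrary to the choice of $\mathbf a_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
If $A'$ is row-equivalent to $A$, then $\bd(A)=\bd(A')\le\td_D(A')$ by Proposition~\ref{prop:easy}. Conversely, apply Theorem~\ref{thm:rows} to a depth-decomposition of depth $\bd(A)\ge1$. Let $A'$ consist of the rows $\mathbf a_v$, padded with zero rows to the size of $A$. Then $A'$ is row-equivalent to $A$. The forest $F$, with the zero rows added as isolated vertices, shows that $\td_D(A')\le\bd(A)$.
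\end{proof}

The tree is never modified in this proof. If we write $A=GA^\circ$, where $A^\circ$ has rows $\mathbf a_v$, then the columns of $G$ form a basis of $\lin X$ indexed by $V(F)$, and each column $x$ of $A$ is spanned by the basis vectors on the path to $f(x)$. So we also recover the fact that every depth-decomposition can be completed to an extended depth-decomposition in the sense of~\cite[Corollary 22]{CCKKP}.

\section{Structure of circuits and quotients}
\label{sec:struct}

A \emph{circuit} is a minimal dependent set of columns. Being equal or lying in a common circuit is an equivalence relation on $X$. Its classes are the \emph{components}, and $A$ is \emph{connected} if there is only one. The rank of a set is the sum of the ranks of its intersections with the components, and the components can be found by Gaussian elimination; see~\cite{Oxley} for these standard facts.

The first lemma is \cite[Proposition 3.4]{KKLM}; we include a proof for completeness.

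\begin{lemma}
\label{lm:circuit}
Every circuit of $A$ has at most $2^{\bd(A)}$ elements.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:rows}, it is enough to prove the bound $2^d$ for a matrix $A$ with an elimination forest of height at most $d$. If $d=0$, there are no rows and all circuits are singletons. Let $d\ge1$ and let $C$ be a circuit with $|C|\ge2$. Each column is supported on one tree of the forest, and by minimality of $C$ this tree is the same for all columns in $C$. Let $A'$ consist of the non-root rows of this tree. The kernel of $A[C]$ is spanned by one vector, whose support is $C$. The kernel of $A'[C]$ contains this vector and has dimension at most two. Every kernel has a basis of vectors whose supports are circuits, so $C$ is covered by at most two circuits of $A'$. By induction, $|C|\le 2\cdot2^{d-1}$.
\end{proof}

For a non-zero column vector $\mathbf w$, fix $i$ with $w_i\ne0$. The \emph{quotient} $A/\mathbf w$ is obtained by replacing each column $\mathbf y$ of $A$ with $w_i\mathbf y-y_i\mathbf w$. The kernel of this linear map is spanned by $\mathbf w$, so
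\begin{equation}
\label{eq:quot}
r_{A/\mathbf w}(Y)=\begin{cases}r_A(Y)-1&\text{if }\mathbf w\in\lin Y,\\ r_A(Y)&\text{otherwise.}\end{cases}
\end{equation}
Part (a) of the next lemma is known~\cite{KKLM}, and the first assertion of part (c) belongs to the recursive description of branch-depth given in~\cite{BKKPS}.

\begin{lemma}
\label{lm:basic}
Let $A$ be a matrix with column set $X$.
\begin{enumerate}
\item[(a)] For every $Y\subseteq X$, we have $\bd(A[Y])\le\bd(A)$.
\item[(b)] If a matrix $A'$ with column set $X$ has the same rank as $A$, and $r_{A'}(Y)\le r_A(Y)$ for all $Y\subseteq X$, then $\bd(A')\le\bd(A)$.
\item[(c)] If $A$ is non-zero and connected and $\bd(A)\le d$, then there is a non-zero $\mathbf z\in\lin X$ with $\bd(A/\mathbf z)\le d-1$. Moreover, $\mathbf z$ can be chosen so that every set of columns spanning $\mathbf z$ has a subset of size less than $2^d$ spanning $\mathbf z$.
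\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) holds because every depth-decomposition of $A$ is one of $A'$. For the other parts, Theorem~\ref{thm:rows} lets us assume, after a change of coordinates in $\lin X$, that $A$ has independent rows and an elimination forest $F$ of height $\bd(A)$. This is also an elimination forest of $A[Y]$, so (a) follows from Proposition~\ref{prop:easy}.

In (c), the forest $F$ is a tree, since no row is zero and no circuit contains columns supported on different trees. Let $\mathbf z$ be the unit vector of the root row. It lies in $\lin X$ because the rows are independent. Passing to $A/\mathbf z$ erases the root row, so $\bd(A/\mathbf z)\le d-1$ by Proposition~\ref{prop:easy}. The tree $F$ remains an elimination forest when $\mathbf z$ is appended to $A$ as a new column. A minimal set of columns spanning $\mathbf z$ forms a circuit together with $\mathbf z$, and this circuit has at most $2^d$ elements by Proposition~\ref{prop:easy} and Lemma~\ref{lm:circuit}.
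\end{proof}

\begin{lemma}
\label{lm:growth}
Let $c\ge1$. If all circuits of $A$ have at most $c$ elements and $\mathbf w\ne\mathbf 0$ is spanned by at most $k$ columns, then all circuits of $A/\mathbf w$ have at most $kc$ elements.
\end{lemma}

\begin{proof}
Let $C$ be a circuit of $A/\mathbf w$. If $C$ is dependent in $A$, then it is a circuit of $A$. Otherwise, by \eqref{eq:quot}, $\mathbf w$ is a combination of the columns in $C$ with all coefficients non-zero. Extend $C$ to a basis of $\lin X$ consisting of columns. Each column has at most $c$ non-zero coordinates in this basis, so $\mathbf w$ has at most $kc$.
\end{proof}

\section{Algorithm for branch-depth}
\label{sec:alg}

We describe a procedure $\Dec(A,d)$ that returns either a depth-decomposition of depth at most $d$ or an \emph{obstruction}, by which we mean a set $N\subseteq X$ with $\bd(A[N])>d$. For connected $A$, it looks for a vector $\mathbf z$ as in Lemma~\ref{lm:basic}(c). Every wrong guess produces an obstruction that confines $\mathbf z$ to one of a few smaller subspaces.

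\begin{enumerate}
\item If $A$ is zero, return the one-vertex tree. If $A$ is non-zero and $d=0$, return one non-zero column as an obstruction.
\item If $A$ is not connected, call $\Dec(A[Y],d)$ for each component $Y$ of positive rank. If some call returns an obstruction, return it. Otherwise identify the roots of the trees obtained, send the zero columns to any leaf, and return the result.
\item Call $\Dec(A,d-1)$. If it returns a decomposition, return it. Otherwise let $N_0$ be the obstruction, and run $\Sea(\lin Y)$ for every $Y\subseteq N_0$ with $|Y|<2^d$.

The subroutine $\Sea(U)$ does nothing if $U=\{\mathbf 0\}$. Otherwise it picks a non-zero $\mathbf w\in U$ and calls $\Dec(A/\mathbf w,d-1)$.
\begin{itemize}
\item If this gives a decomposition, add a new root above the old one, and return the result as the output of $\Dec(A,d)$.
\item If this gives an obstruction $N_{\mathbf w}$, run $\Sea(U\cap\lin Y)$ for every $Y\subseteq N_0\cup N_{\mathbf w}$ with $|Y|<2^d$ and $\mathbf w\notin\lin Y$.
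\end{itemize}
\item If no decomposition was found, let $N'$ be the union of all obstructions received in Step~3. Fix $x\in N'$, and for each other $y\in N'$ find a circuit of $A$ containing $x$ and $y$. Return the union $N$ of $N'$ and these circuits.
\end{enumerate}

The procedure terminates, since $\dim U$ drops with each nested call of $\Sea$. A circuit in Step~4 can be found in polynomial time by deleting columns for as long as $x$ and $y$ stay in one component.

\begin{lemma}
\label{lm:correct}
The output of $\Dec(A,d)$ is correct.
\end{lemma}

\begin{proof}
We may assume that all recursive calls are correct. Step~1 is clear. Step~2 is correct because rank is additive over components, and Step~3 is correct by \eqref{eq:quot}, since $\mathbf w\in\lin X$.

Suppose that the set $N$ returned in Step~4 satisfies $\bd(A[N])\le d$. The matrix $A[N]$ is non-zero and connected, so Lemma~\ref{lm:basic}(c) gives a vector $\mathbf z$ for it. By Lemma~\ref{lm:basic}(a),
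\[\bd(A[W]/\mathbf z)\le d-1\qquad\text{for every }W\subseteq N.\]
We have $\mathbf z\in\lin{N_0}$, since otherwise $A[N_0]/\mathbf z$ would have the same rank function as $A[N_0]$, whose branch-depth exceeds $d-1$. Hence $\mathbf z$ is spanned by fewer than $2^d$ columns in $N_0$, and $\Sea(U)$ was run for some $U$ containing $\mathbf z$.

Take such a call with $\dim U$ smallest. Let $\mathbf w$ be the vector that it picked, and put $W=N_0\cup N_{\mathbf w}$. Both $\mathbf w$ and $\mathbf z$ lie in $U\subseteq\lin{N_0}$, so $A[W]/\mathbf w$ and $A[W]/\mathbf z$ have the same rank. However,
\[\bd(A[W]/\mathbf w)\ge\bd(A[N_{\mathbf w}]/\mathbf w)>d-1\ge\bd(A[W]/\mathbf z).\]
By Lemma~\ref{lm:basic}(b), some $Y\subseteq W$ has larger rank in $A/\mathbf w$ than in $A/\mathbf z$. By \eqref{eq:quot}, this means that $\mathbf z\in\lin Y$ and $\mathbf w\notin\lin Y$. By the choice of $\mathbf z$, we can shrink $Y$ so that $|Y|<2^d$. Then $\Sea(U\cap\lin Y)$ was run, and $U\cap\lin Y$ is a proper subspace of $U$ containing $\mathbf z$. This contradicts the choice of $U$.
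\end{proof}

\begin{theorem}
\label{thm:decide}
Given an integer $D\ge0$ and a matrix $A$ over $\QQ$ or over a finite field, one can find a depth-decomposition of depth at most $D$, or conclude that $\bd(A)>D$, in time $2^{2^{O(D^2)}}$ times a polynomial in the size of the input.
\end{theorem}

\begin{proof}
Run $\Dec(A,D)$. Every matrix in the recursion arises from $A$ by deleting columns and taking at most $D$ quotients, each by a vector spanned by fewer than $2^D$ columns. If $\bd(A)\le D$, then Lemmas~\ref{lm:circuit} and~\ref{lm:growth} bound all circuits of these matrices by $c=2^{D^2+D}$. So if Step~4 ever finds a larger circuit, we stop and report that $\bd(A)>D$.

Let $s_d$ be an upper bound on the size of the obstructions returned by calls with parameter $d$, with $s_0=1$. In Step~3, the calls of $\Sea$ with $U\ne\{\mathbf 0\}$ are nested to depth less than $2^d$, and each branching is into at most $(2s_{d-1})^{2^d}$ cases. So Step~3 makes at most $p_d=(2s_{d-1})^{4^d}$ calls of $\Dec$, and we can take $s_d=c\,p_d\,s_{d-1}$. This gives
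\[\log_2(2s_d)=(4^d+1)\log_2(2s_{d-1})+\log_2c,\]
and so all $s_d$ and $p_d$ with $d\le D$ are at most $2^{2^{O(D^2)}}$. Step~2 only partitions the columns among its calls. Hence there are $O((D+1)p_1\cdots p_D|X|)$ calls of $\Dec$ in total, and the number of field operations is as claimed.

Over $\QQ$ we must also control the size of the numbers. Scale the input to an integer matrix, and suppose that the current matrix $A$ has integer entries with at most $e$ bits. Each space $U$ has the form $\lin{Y_1}\cap\dots\cap\lin{Y_t}$ with $t\le 2^d$ and $|Y_j|<2^d$. It consists of the common values in the solutions of
\[A[Y_1]\mathbf u_1=\dots=A[Y_t]\mathbf u_t,\]
which is a homogeneous system with fewer than $4^d$ unknowns. By Cramer's rule, the solution space has a basis of integer vectors whose entries have $2^{O(d)}e$ bits, and we obtain $\mathbf w$ from one of these vectors. Then $A/\mathbf w$ is an integer matrix whose entries have $2^{O(d)}e$ bits. Thus the bit length grows by a factor of at most $2^{O(D^2)}$ over the whole recursion, and Gaussian elimination takes time polynomial in this length and the dimensions~\cite{Edmonds}.
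\end{proof}

\section{Algorithms for integer programming}
\label{sec:ip}

To pass from a decomposition to a matrix with small entries, we make a particular choice of rows in the proof of Theorem~\ref{thm:rows}.

\begin{lemma}
\label{lm:entries}
Given a non-zero matrix $A$ over $\QQ$ or a finite field and a depth-decomposition $(T,f)$ of $A$, one can compute in polynomial time an invertible matrix $B$ such that $\td_D(BA)$ is at most the depth of $T$. If $A$ is an integer matrix with $\bd(A)\le d$, then $\ec(BA)=O(2^d(d+\ec(A)))$.
\end{lemma}

\begin{proof}
We use the notation from the proof of Theorem~\ref{thm:rows}. For a vertex $v$ of $F$, extend a maximal independent subset of $X\setminus X_v$ to a maximal independent set $Z\subseteq X$. Let $A_Z$ be the matrix that expresses the columns of $A$ in the basis $Z$. Its rows form a basis of $R$. The rows indexed by $Z\cap X_v$ vanish outside $X_v$, and there are $r(X)-r(X\setminus X_v)$ of them, so they form a basis of $R_v$ by \eqref{eq:dim}. We choose $\mathbf a_v$ among these rows. Gaussian elimination finds the vectors $\mathbf a_v$, and then a matrix $B$ such that $BA$ consists of these vectors and zero rows.

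If $\bd(A)\le d$, then each column of $A_Z$ has fewer than $2^d$ non-zero entries, by Lemma~\ref{lm:circuit}. By Cramer's rule, each of these entries is a ratio of two subdeterminants of $A$ of some order $k<2^d$. For integer $A$, such a subdeterminant has absolute value at most $(k2^{\ec(A)})^k$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Apply Theorem~\ref{thm:decide} with $D=0,1,\dots,d$. If no decomposition is found, then $\bd(A)>d$. Otherwise the first one found has depth $\bd(A)$. Lemma~\ref{lm:entries} then provides $B$, and $\td_D(BA)=\bd(A)$ by Proposition~\ref{prop:easy}.
\end{proof}

One can instead start from the polynomial-time algorithm of~\cite[Corollary 3.17]{KKLM}, which reports that $\bd(A)>d$ or finds a depth-decomposition of depth at most $4^d$. Apply Lemma~\ref{lm:entries} to its output, and report that $\bd(A)>d$ if the entries exceed the bound of the lemma. This gives the approximate version~\cite[Theorem 2]{CCKKP}.

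For the last proof we need the same external result as~\cite{CCKKP}: there is a computable function $g$ such that \eqref{IP} can be solved in time $g(\td_D(A),\ec(A))$ times a polynomial in the size of the instance~\cite{KLO,EHKKLO}. The objective is accessed and measured as in~\cite{EHKKLO}; our reduction does not change it.

\begin{proof}[Proof of Corollary~\ref{cor:ip}]
We may assume that $A$ is non-zero. Apply Theorem~\ref{thm:alg} with $d=1,2,\dots$ until it returns a matrix $B$. Replace $A\mathbf x=\mathbf b$ with the equivalent system $BA\mathbf x=B\mathbf b$, and multiply this system by the least common multiple of the denominators in $BA$, which divides $(2^{\ec(BA)})!$. The new constraint matrix is integral, its dual tree-depth is $\bd(A)$, and its entries are bounded by a computable function of $\bd(A)$ and $\ec(A)$. If the new right hand side is not integral, the program is infeasible. Otherwise we solve it by the result just quoted.
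\end{proof}

\end{document}
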